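\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\defeq}{\coloneqq}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}

\title{A Short Convergence Proof for Competitive Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main convergence theorem of Sch\"afer and Anandkumar for competitive gradient descent, which bounds the change of the squared gradient norm during one step in a zero-sum game. The update splits the gradient into two orthogonal vectors, and one of them drops out of the next gradient. For quadratic games the theorem then follows from Pythagoras' theorem and one completed square. For general games it only remains to bound a Taylor remainder. The resulting estimate is stronger than the original: the curvature term improves, the error constant $32$ becomes $2$, and the error term with constant $768$ disappears. The original statement is ambiguous in two places. In each, we prove one reading and give a counterexample to the other.
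\end{abstract}

\section{Introduction}

\textbf{Zero-sum games:} We consider two players with opposite objectives,
\[
  \min_{x\in\Reals^m} f(x,y), \qquad \max_{y\in\Reals^n} f(x,y).
\]
In \emph{competitive gradient descent} (CGD), due to \citet{SA}, they repeatedly move to the Nash equilibrium of a bilinear model of $f$ with quadratic penalties. The main result of that paper, its Theorem~2.2, estimates the progress made in one step. It restricts the stepsize in terms of $D^2_{xx}f$ and $D^2_{yy}f$ only, so that the interaction $D^2_{xy}f$ may be arbitrarily large. Both the global and the local convergence guarantees of CGD are derived from it.

\textbf{Existing works:} The original proof treats the gradients of the two players separately. It expands their squared norms into eighteen terms and transforms the result ten more times, using cancellations between the players, identities for the two matrix inverses, and two rounds of weighted Cauchy--Schwarz inequalities. \citet{CGO} analyze a two-parameter extension of CGD with a player-by-player expansion of the same kind. The work closest to ours in viewpoint is that of \citet{PCGD}. They stack the players into one vector, split the game Hessian into symmetric and antisymmetric parts as in \citet{Balduzzi}, and obtain local convergence from Ostrowski's theorem. Their result covers general-sum games with many players, but it comes from linearizing at an equilibrium and does not give the estimate for a step from an arbitrary point. We know of no proof of that estimate that avoids the long expansion.

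The tools we use are classical. On a quadratic game, CGD is a forward--backward iteration \citep{LM}, and it coincides with one of the two half steps of the Hermitian/skew-Hermitian splitting method of \citet{HSS}. Our Pythagorean identity is the equality case of the firm nonexpansiveness of resolvents (see \citealp{Rockafellar}). Our bound on the remainder for long steps adapts the difference quotient argument of \citet{Landau}. From \citet{SA} we keep the squared gradient norm as the measure of progress, and the idea of spending part of the gain from interaction on the cross terms.

\textbf{Our contributions:} We simplify the new gradient \emph{before} taking its norm. The mixed Hessian then cancels in a single line, and the eighteen terms never arise. This reduces the original computation to Lemma~\ref{lem:split} and two short displays. One more paragraph (Lemma~\ref{lem:holder}) removes the highest order error term, which also repairs a gap at the end of the original argument. The proofs use only calculus and linear algebra, and no result from the works above is assumed.

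\section{Competitive gradient descent as an orthogonal splitting}
\label{sec:main}

Throughout, $\eta>0$ is the stepsize and $f:\Reals^{m+n}\to\Reals$ is twice differentiable with $L$-Lipschitz Hessian. Norms are Euclidean norms and the induced operator norms. We write $z=(x,y)$, $N\defeq D^2_{xy}f$, and
\[
  F\defeq\begin{pmatrix}\nabla_x f\\-\nabla_y f\end{pmatrix},\qquad
  S\defeq\eta\begin{pmatrix}D^2_{xx}f&0\\0&-D^2_{yy}f\end{pmatrix},\qquad
  A\defeq\eta\begin{pmatrix}0&N\\-N^\top&0\end{pmatrix}.
\]
The matrix $S$ is symmetric and $A$ is antisymmetric, so $\Id+A$ is invertible. The Jacobian $J=(S+A)/\eta$ of $F$ is the Hessian of $f$ with its second block row negated, and is therefore $L$-Lipschitz. Matrices without an argument are taken at the current iterate $z_k$. We abbreviate $\xi\defeq F(z_k)$ and $\xi_+\defeq F(z_{k+1})$. The CGD update is
\begin{equation}\label{eq:cgd}
  z_{k+1}=z_k-\eta u,\qquad u\defeq(\Id+A)^{-1}\xi.
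\end{equation}
Substituting $(\Id+A)^{-1}=(\Id-A^2)^{-1}(\Id-A)$ gives the two lines of Algorithm~1 in \citet{SA} for a zero-sum game. They measure the interaction by
\[
  \bar D\defeq(\Id+\eta^2NN^\top)^{-1}\eta^2NN^\top,\qquad
  \tilde D\defeq(\Id+\eta^2N^\top N)^{-1}\eta^2N^\top N.
\]
Since $-A^2=\eta^2\diag(NN^\top,N^\top N)$, these combine to $D\defeq\diag(\bar D,\tilde D)=\Id-(\Id-A^2)^{-1}$.

\textbf{What does a step do to the gradient?} The update writes $\xi$ as the sum of $u$ and $Au$. To first order, it multiplies the first summand by $\Id-S$ and deletes the second.

\begin{lemma}\label{lem:split}
Let $v\defeq Au$, so that $\xi=u+v$. Then
\begin{gather}
  \|\xi\|^2=\|u\|^2+\|v\|^2,\qquad \|v\|^2=\xi^\top D\xi,\label{eq:pyth}\\
  \xi_+=(\Id-S)u+r,\qquad \|r\|\le\tfrac12\eta^2L\|\xi\|^2,\label{eq:next}
\end{gather}
where $r\defeq\int_0^1\bigl(J(z_k)-J(z_k-t\eta u)\bigr)\,\eta u\,\mathrm dt$.
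\end{lemma}
\begin{proof}
Antisymmetry gives $u^\top v=0$, hence the first identity and $\|u\|\le\|\xi\|$. The second follows because $\|u\|^2=\xi^\top(\Id-A^2)^{-1}\xi$. By the fundamental theorem of calculus,
\[
  \xi_+=\xi-(S+A)u+r=(\Id-S)u+r,
\]
and the integrand defining $r$ has norm at most $t\eta^2L\|u\|^2$.
\end{proof}

\textbf{The original estimate:} Let $\phi(\lambda)\defeq2\lambda-|\lambda|$, applied to symmetric matrices through their eigenvalues. In our notation, Theorem~2.2 of \citet{SA} states that if $\|S\|\le1/18$, then
\begin{equation}\label{eq:SA}
\begin{split}
  \|\xi_+\|^2-\|\xi\|^2\le{}&-\xi^\top\Bigl(2h_\pm(S)+\tfrac13D\Bigr)\xi\\
  &+\Bigl(32\eta^2L\bigl(\|\nabla_xf\|+\|\nabla_yf\|\bigr)+768\eta^4L^2\Bigr)\|\xi\|^2.
\end{split}
\end{equation}
Two points need interpretation. First, that paper defines $\phi$ but then uses the undefined symbol $h_\pm$. The symbol enters its proof through the bound $2s-18s^2\ge\phi(s)$ for $|s|\le1/18$, so we take $2h_\pm=\phi$. Second, we take $\|S\|\le1/18$ to be a hypothesis on $f$ that holds at every point, like the Lipschitz condition. Section~\ref{sec:examples} shows that \eqref{eq:SA} is false if instead $h_\pm=\phi$, and also if the bound on $S$ is only assumed at $z_k$.

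\textbf{Results on convergence and local stability:} The following statements are proved in Appendix~\ref{app:proofs}. They are expressed in terms of the matrix
\[
  P\defeq2S-10S^2+\tfrac13D.
\]

\begin{theorem}\label{thm:main}
Let $f$ be twice differentiable with $L$-Lipschitz Hessian.
\begin{enumerate}
\item[(a)] If $\eta\|D^2_{xx}f\|,\ \eta\|D^2_{yy}f\|\le1/17$ at the point $z_k$, then
\[
  \|\xi_+\|^2-\|\xi\|^2\le-\xi^\top P\xi+\tfrac{18}{17}\eta^2L\|\xi\|^3+\tfrac14\eta^4L^2\|\xi\|^4.
\]
\item[(b)] If $\eta\|D^2_{xx}f\|,\ \eta\|D^2_{yy}f\|\le1/17$ at every point, then
\[
  \|\xi_+\|^2-\|\xi\|^2\le-\xi^\top P\xi+2\eta^2L\|\xi\|^3.
\]
In particular, \eqref{eq:SA} holds.
\end{enumerate}
\end{theorem}

Iterating part (b) gives global convergence.

\begin{corollary}\label{cor:global}
In the setting of Theorem~\ref{thm:main}(b), let $\alpha>0$ satisfy
\[
  P(z)-2\eta^2L\|F(z_0)\|\Id\succeq\alpha\Id\qquad\text{for all }z.
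\]
Then $\|F(z_k)\|^2\le(1-\alpha)^k\|F(z_0)\|^2$, and $z_k$ converges exponentially to a critical point of $f$.
\end{corollary}

Near a critical point, part (a) is enough.

\begin{theorem}\label{thm:local}
Suppose that $F(z^*)=0$, $\|S(z^*)\|<1/17$, and $\lambda\defeq\lambda_{\min}(P(z^*))>0$. Then $z^*$ has a neighborhood $\mathcal U$ such that, for every $z_0\in\mathcal U$, the iterates converge to a critical point in $\mathcal U$ with error $O\bigl((1-\lambda/2)^{k/2}\bigr)$.
\end{theorem}

These contain Corollary~2.2.1 and Theorem~2.3 of \citet{SA}, the latter under the stepsize bound of their Theorem~2.2, on which its proof relies.

\section{Which reading of the estimate is true?}
\label{sec:examples}

Two test cases with $m=n=1$ justify our interpretation of \eqref{eq:SA}.

\begin{itemize}
\item \emph{The curvature term.} Let $f(x,y)=\frac{s}{2\eta}(x^2-y^2)$ with $0<s\le1/18$. Here $L=0$, $D=0$, and $\xi_+=(1-s)\xi$, so that
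\[
  \|\xi_+\|^2-\|\xi\|^2=(-2s+s^2)\|\xi\|^2.
\]
With $h_\pm=\phi$, inequality \eqref{eq:SA} would bound this by $-2s\|\xi\|^2$, which is false for $\xi\ne0$. That reading thus needs a correction that is quadratic in the positive curvature. Theorem~\ref{thm:main}(b) shows that it needs no other, since
\[
  2s-10s^2\ge2\phi(s)-10\max(s,0)^2\qquad\text{for }|s|\le1/17.
\]

\item \emph{The error term.} Let $f(x,y)=200x+x^3/6$, $\eta=L=1$, and $z_k=0$. The Hessian vanishes at $z_k$, and one step takes the gradient norm from $200$ to $20200$. The left side of \eqref{eq:SA} is $4.08\cdot10^8$, while the right side is $7168\cdot200^2<2.9\cdot10^8$. Hence a bound on $S$ at $z_k$ alone does not imply \eqref{eq:SA}.
\end{itemize}

The second example also locates a gap in the original proof, which uses the bound on $S$ only at $z_k$. Squaring its remainder estimate produces $768\eta^4L^2\|\xi\|^4$, but the term is recorded as $768\eta^4L^2\|\xi\|^2$. Theorem~\ref{thm:main}(a) implies the statement with the fourth power restored, under the pointwise hypothesis. Theorem~\ref{thm:main}(b) implies the statement with the printed power, under the global hypothesis.

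The choice of $h_\pm$ affects the resulting convergence guarantees only through their rates. Indeed, if $\|S\|\le1/17$, then
\[
  P\succeq\phi(S)+\tfrac13D\succeq\tfrac12\bigl(2\phi(S)+\tfrac13D\bigr).
\]
So if the original positivity conditions are read with $h_\pm=\phi$, Corollary~\ref{cor:global} and Theorem~\ref{thm:local} still apply, with $\alpha$ and $\lambda$ at least half the original constants.

\section{Conclusion and outlook}

The insensitivity of CGD to strong interactions comes from the identity $\xi_+=(\Id-S)u+r$. Its leading term involves $A$ only through $u$, which is never longer than $\xi$. The interaction term $\xi^\top D\xi$ is exactly the squared length that is lost in passing from $\xi$ to $u$. The proof of Theorem~\ref{thm:main}(a) uses only that $S$ is symmetric and $A$ antisymmetric. It therefore applies unchanged to the many-player method of \citet{PCGD} when the off-diagonal part of the game Hessian is antisymmetric. In general-sum games $u$ and $v$ need not be orthogonal, and it would be interesting to find the sharp one-step estimate in that setting.

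\appendix
\section{Proofs of convergence}
\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $T\defeq2S-S^2$, so that $(\Id-S)^2=\Id-T$. From $\|S\|\le1/17$ we get $\|T\|\le35/289<1/6$ and, since $1+2(35/17)^2<10$,
\[
  T-2T^2=2S-S^2\bigl(\Id+2(2\Id-S)^2\bigr)\succeq2S-10S^2.
\]
Using \eqref{eq:pyth}, $u=\xi-v$, and $2v^\top T\xi\le2\|T\xi\|^2+\frac12\|v\|^2$, we find
\begin{align*}
  \|(\Id-S)u\|^2-\|\xi\|^2
  &=-\|v\|^2-\xi^\top T\xi+2v^\top T\xi-v^\top Tv\\
  &\le-\xi^\top(T-2T^2)\xi-\bigl(1-\tfrac12-\tfrac16\bigr)\|v\|^2
  \;\le\;-\xi^\top P\xi.
\end{align*}
Now square \eqref{eq:next}. Since $\|(\Id-S)u\|\le\frac{18}{17}\|\xi\|$ and $\|r\|\le\frac12\eta^2L\|\xi\|^2$, this gives
\begin{equation}\label{eq:master}
  \|\xi_+\|^2-\|\xi\|^2\le-\xi^\top P\xi+\tfrac{18}{17}\eta^2L\|\xi\|^3+\|r\|^2,
\end{equation}
and the last term is at most $\frac14\eta^4L^2\|\xi\|^4$.
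\end{proof}

For part (b) we need a cubic bound on $\|r\|^2$. Bounds on the diagonal blocks of the Hessian do not limit the size of the mixed block, but they do limit its variation.

\begin{lemma}\label{lem:holder}
If $\|D^2_{xx}f\|,\|D^2_{yy}f\|\le M$ everywhere, then $\|J(z+w)-J(z)\|\le6\sqrt{ML\|w\|}$ for all $z$ and $w$.
\end{lemma}
\begin{proof}
Write $w=(p,q)$. For a unit vector $e\in\Reals^m$ and $t>0$, the quotient
\[
  \frac{\nabla_yf(x+te,y)-\nabla_yf(x-te,y)}{2t}
  =\frac1{2t}\int_{-t}^{t}N(x+se,y)^\top e\,\mathrm ds
\]
lies within $Lt/2$ of $N(x,y)^\top e$. Replacing $y$ by $y+q$ changes each of the two gradients by at most $M\|q\|$. It therefore changes $N$ by at most
\[
  \inf_{t>0}\bigl(Lt+M\|q\|/t\bigr)=2\sqrt{ML\|q\|}.
\]
By the same argument with the players exchanged, replacing $x$ by $x+p$ changes $N$ by at most $2\sqrt{ML\|p\|}$. So between $z$ and $z+w$, the off-diagonal part of $J$ changes by at most $4\sqrt{ML\|w\|}$. Its block diagonal part changes by at most $\min(2M,L\|w\|)\le\sqrt{2ML\|w\|}$.
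\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Apply Lemma~\ref{lem:holder} with $M=1/(17\eta)$ to the integral defining $r$:
\[
  \|r\|^2\le\Bigl(\int_0^16\sqrt{MLt}\;\|\eta u\|^{3/2}\,\mathrm dt\Bigr)^2
  =16ML\eta^3\|u\|^3\le\tfrac{16}{17}\eta^2L\|\xi\|^3.
\]
Inserting this in \eqref{eq:master} proves the estimate. It implies \eqref{eq:SA} because $\|\xi\|\le\|\nabla_xf\|+\|\nabla_yf\|$ and $2s-10s^2\ge2s-|s|=2h_\pm(s)$ for $|s|\le1/17$.
\end{proof}

This completes the proof of the main theorem. Its two consequences follow by summing a geometric series, as in \citet{SA}. Note that $P\preceq(\frac1{10}+\frac13)\Id$, so that $\alpha,\lambda<1$.

\begin{proof}[Proof of Corollary~\ref{cor:global}]
Let $\rho\defeq\sqrt{1-\alpha}$. If $\|F(z_k)\|\le\|F(z_0)\|$, then Theorem~\ref{thm:main}(b) gives $\|F(z_{k+1})\|\le\rho\|F(z_k)\|$. By induction, $\|F(z_k)\|\le\rho^k\|F(z_0)\|$ for all $k$. Since $\|z_{k+1}-z_k\|\le\eta\|F(z_k)\|$, the iterates converge to a point within distance $\eta\rho^k\|F(z_0)\|/(1-\rho)$ of $z_k$. By continuity, $F$ vanishes there.
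\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Let $\rho\defeq\sqrt{1-\lambda/2}$. By continuity, there is a closed ball of radius $\delta>0$ around $z^*$ on which $\|S\|\le1/17$ and
\[
  P-\bigl(\tfrac{18}{17}\eta^2L\|F\|+\tfrac14\eta^4L^2\|F\|^2\bigr)\Id\succeq\tfrac\lambda2\Id.
\]
For $z_k$ in this ball, Theorem~\ref{thm:main}(a) gives $\|F(z_{k+1})\|\le\rho\|F(z_k)\|$. Together with $\|z_{k+1}-z_k\|\le\eta\|F(z_k)\|$, this shows that such a step does not increase
\[
  V(z)\defeq\|z-z^*\|+\frac{\eta\|F(z)\|}{1-\rho}.
\]
The set $\mathcal U\defeq\{V\le\delta\}$ is a closed neighborhood of $z^*$ inside the ball, so iterates that start in $\mathcal U$ stay there. As in the previous proof, they converge with error $O(\rho^k)$ to a critical point, which lies in $\mathcal U$.
\end{proof}

\end{document}
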